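# Optimal Privacy Amplification via Random Check-Ins

Claude

*Autonomous unpublished manuscript*

## Abstract

Random check-ins, introduced by Balle, Kairouz, McMahan, Thakkar and Thakurta, amplify privacy in federated learning without server-side sampling of the population. Each of $n$ clients volunteers with probability $p_0$ for one of $m$ time slots, and the server keeps one volunteer per slot. We determine how private this protocol is. First, we find the exact optimal guarantee among those that, like the original theorem, do not depend on $n$. Our main result shows that for a given $n$ the governing parameter is the probability $q=\frac mn(1-(1-p_0/m)^n)$ that a client is *selected*. The worst-case privacy curve lies between the optimal curves at rates $q$ and $q+O(q^2)$, with no additive loss in $\delta$. Both results hold for adaptive local randomizers under any family of differential privacy constraints. For $(\varepsilon_0,\delta_0)$-DP randomizers we obtain the sharp leading constant of $\varepsilon$, and show that $\delta_0$ costs only $O(q\delta_0)$. The technique extends to unequal check-in probabilities and to sliding windows.

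## 1 Introduction

Models trained on data from personal devices are often protected by differential privacy (DP). Useful guarantees usually depend on hiding when, and whether, each person contributed. In cross-device federated learning the server cannot sample or shuffle the population, so this randomness has to come from the clients.

Balle et al. [3] proposed random check-ins for this purpose. Their main result [3, Theorem 3.2] states that, with an $\varepsilon_0$-DP local randomizer, the fixed-window protocol is $(\varepsilon,\delta)$-DP for

$$\varepsilon=p_0(e^{\varepsilon_0}-1)\sqrt{\frac{2e^{\varepsilon_0}\log(1/\delta)}{m}}+\frac{p_0^2e^{\varepsilon_0}(e^{\varepsilon_0}-1)^2}{2m}.\tag{1}$$

For $(\varepsilon_0,\delta_0)$-DP randomizers, $\varepsilon_0$ becomes $8\varepsilon_0$ and $\delta$ grows by $\Omega(m\delta_0)$.

This bound gives up privacy in two places. It composes a separate worst case for each slot, and it takes no credit for collisions, although a client who loses a collision is never queried. The second loss is harder to repair, because collisions correlate the slots and the outputs carry information about which slots were empty. We remove both losses.

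**Contributions**

1. We identify the exact optimal replacement $\Delta(p_0,\cdot)$ for (1). For pure DP it is the value of a dynamic program with three actions (Theorems 3.1(a) and 3.2).
2. We show that collisions replace $p_0$ by $q$, up to lower-order terms, and that no smaller rate is valid (Theorem 3.1(b), (c)). The main tool is an exact *balancing identity*. It rewrites the protocol as a mixture in which a given client enters all slots with nearly equal probabilities.
3. We derive a closed-form bound and prove that its leading constant is optimal, for any relation between $n$, $m$ and $p_0$ (Corollaries 3.3 and 3.4).
4. We prove upper and lower bounds with asymptotically matching rates for small unequal check-in probabilities and for sliding windows (Section 4).

**Related work** Feldman, McMillan and Talwar [7, 8] found the optimal order of amplification by shuffling. Given the set of occupied slots, the check-in protocol shuffles a random subsample. Hence [7], combined with subsampling [1], already improves the order of (1) for pure randomizers (Table 1). We do not claim that order as new. This route loses constants, reveals the empty slots, and pays for $\delta_0$ in every occupied slot.

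Random allocation [5, 10] is the variant in which all volunteers are used. Feldman and Shenfeld [10] give a dominating pair for it under add/remove adjacency, where each step involves two distributions. Here a client displaces someone else, so each step involves three. Truncated batches are analyzed by Ganesh [11] for Poisson sampling, and by Feldman, McMillan and Talwar [9] for random allocation with injected dummy records. Both works control the privacy cost of truncation, whereas we measure its benefit under replacement adjacency. Shuffled check-in [14] is a different protocol, with no collisions.

Several of our ingredients are borrowed. The random replacement experiment is from [3]. Writing a divergence as the expected positive part of a sum is the method of the privacy blanket [2]. Lower bounds from identical background records, and their variance asymptotics, appear for shuffling in [15, 16]. Splitting outputs into extremal patterns follows Kairouz, Oh and Viswanath [12].

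## 2 Background and Problem Formulation

**Differential Privacy** Data sets are neighbors if they differ in one record. Throughout, $\gamma=e^\varepsilon\ge1$ and $\kappa=e^{\varepsilon_0}>1$. Output spaces are standard Borel, and we identify distributions with their densities. Let $H_\gamma(\mu\|\mu')=\int(\mu-\gamma\mu')_+$. An algorithm is $(\varepsilon,\delta)$-DP if this divergence is at most $\delta$ for all pairs of neighbors. The divergence is jointly convex and is bounded by the total variation distance $\mathrm{TV}$.

A *specification* $\mathcal C$ is any nonempty set of pairs $(\varepsilon_0,\delta_0)$. A local randomizer *meets* $\mathcal C$ if it is $(\varepsilon_0,\delta_0)$-DP for every pair in $\mathcal C$. This covers pure, approximate and Gaussian DP. A triple $(P,Q,R)$ of distributions is *admissible* if the three-input randomizer with these output laws meets $\mathcal C$.

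**Problem Setup** Client $j\in[n]$ holds a record $d_j$. The protocol $\mathcal A_{fix}$ has three steps.

1. Each client independently checks in, with probability $p_0\in(0,1]$, at a uniformly random slot of $[m]$.
2. In slot $i$ the server selects a uniformly random volunteer $A_i$. If there is none, it sets $A_i=\bot$ and uses a dummy record $d_\bot$.
3. The server releases $o_i=\mathcal A^{(i)}(o_{1:i-1},d_{A_i})$.

For every history, $\mathcal A^{(i)}(o_{1:i-1},\cdot)$ meets $\mathcal C$ on all records, including $d_\bot$. As in [3], everyone follows the protocol, and check-ins and selections are hidden. The DP-SGD algorithm of [3] is a post-processing of the case where $o_i$ is a privatized gradient.

Let $\delta_{fix}(\varepsilon)$ be the supremum of $H_\gamma(\mathcal A_{fix}(D)\|\mathcal A_{fix}(D'))$ over all such randomizers and all neighbors $D,D'$. This is the smallest $\delta$ that an amplification theorem with these hypotheses can state.

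## 3 Optimal Guarantees for Random Check-Ins

### 3.1 The Optimal Curve

For $\sigma\in\mathbb R$ and $\rho\ge0$, define $W_0(\sigma,\rho)=\sigma_+$ and

$$W_{j+1}(\sigma,\rho)=\sup_{(P,Q,R)\text{ admissible}}\int W_j\Big(\sigma R+\rho\big[(P-R)-\gamma(Q-R)\big],\ \rho R\Big).\tag{2}$$

The *optimal curve at rate* $u\in(0,1]$ is

$$\Delta(u,\varepsilon)=W_m(1-\gamma,\ u/m).$$

### 3.2 Privacy Analysis

**Theorem 3.1 (Optimal amplification via random check-ins into a fixed window).** *Fix any $\mathcal C$, $m$, $p_0$ and $\varepsilon\ge0$. For $n\ge1$ and $\tau\ge0$, define $q$ and $q_\tau$ by*

$$q=\frac mn\Big(1-\Big(1-\frac{p_0}m\Big)^n\Big),\qquad \frac1{q_\tau}=\max\Big\{\frac1{p_0},\ \frac1q-\tau-\frac3m\Big\}.$$

*(a) The maximum of $\delta_{fix}(\varepsilon)$ over $n\ge1$ equals $\Delta(p_0,\varepsilon)$.*

*(b) For every $n$,*
$$\Delta(q,\varepsilon)\le\delta_{fix}(\varepsilon)\le\Delta(q_{1/6},\varepsilon).$$

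*(c) For every $n$ and $\tau$, we have $\delta_{fix}(\varepsilon)\le\Delta(q_\tau,\varepsilon)+p_0e^{-m\tau^2/2}$.*

**Remark 1** Since $q\le\min\{p_0,m/n\}$, the two rates in (b) differ by a factor $1+O(m/n)$ in the federated regime $m\ll n$. Part (c) closes the gap for large $m$ even when $q$ is a constant.

**Remark 2** At the choice $p_0=m/n$ made in [3], we have $q\approx(1-1/e)p_0$. Even $p_0=1$ gives $q\le m/n$. The rate $q_\tau$ is nonincreasing in $n$, so a lower bound on the population size is enough to use (b) or (c).

When $\mathcal C=\{(\varepsilon_0,\delta_0)\}$, we write $\Delta_{\delta_0}$ for $\Delta$. In this case the curve is explicit.

**Theorem 3.2 (Evaluating the optimal curve).** *(a) We have*

$$\Delta_0(u,\varepsilon)=\max\ \mathbb E\Big(\frac{u(\kappa-1)}m\sum_{i=1}^m\xi_i-(\gamma-1)\Big)_+ ,$$

*where the maximum is over all processes in which each $\xi_i$, given the past, has one of these three laws:*

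| Law | Values | Probabilities |
|---|---|---|
| I | $1,\ -1/\kappa$ | $\frac1{\kappa+1},\ \frac\kappa{\kappa+1}$ |
| II | $-\gamma,\ \gamma/\kappa$ | $\frac1{\kappa+1},\ \frac\kappa{\kappa+1}$ |
| III | $1,\ -\gamma,\ (\gamma-1)/\kappa$ | $\frac1{\kappa+2},\ \frac1{\kappa+2},\ \frac\kappa{\kappa+2}$ |

*(b) For $\delta_0\in[0,1]$, each supremum in (2) is a linear program in 21 variables, and*

$$\max\{\Delta_0(u,\varepsilon),\ u\delta_0\}\le\Delta_{\delta_0}(u,\varepsilon)\le\Delta_0(u,\varepsilon)+(2+\gamma)u\delta_0 .$$

The partial sums in (a) are integer combinations of $1$, $1/\kappa$, $\gamma$ and $\gamma/\kappa$, with coefficients of size at most $m$. Backward induction therefore evaluates $\Delta_0$ in polynomially many arithmetic operations.

For closed forms, set

$$v=\max\Big\{\frac1\kappa,\ \frac2{\kappa+2}\Big\}.$$

**Corollary 3.3 (Closed form).** *For $\Lambda>0$, let $\alpha=u(\kappa-1)\sqrt{2v\Lambda/m}$ and $\beta=u(\kappa-1)\Lambda/(3m)$. If $\alpha<1$ and $\varepsilon=\log\frac{1+\beta}{1-\alpha}$, then*

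$$\Delta_0(u,\varepsilon)\le(e^\varepsilon-1)e^{-\Lambda}/\Lambda .$$

*In particular, suppose $\delta\le1/e$ and $m\ge25e^{\varepsilon_0}\log(1/\delta)$. With $(\varepsilon_0,\delta_0)$-DP randomizers, $\mathcal A_{fix}$ is*

$$\Big(3q_{1/6}(e^{\varepsilon_0}-1)\sqrt{\tfrac{\log(1/\delta)}{e^{\varepsilon_0}m}},\ \ \delta+4q_{1/6}\delta_0\Big)\text{-DP}.$$

**Corollary 3.4 (Sharp constant).** *Let $\mathcal C=\{(\varepsilon_0,\delta_0)\}$ and $\varepsilon^*=\inf\{\varepsilon\ge0:\delta_{fix}(\varepsilon)\le\delta\}$. Put $\omega=q(\kappa-1)\sqrt{v/m}$ and $\Lambda=\log(\omega/\delta)$. Along any sequence of parameters with $\Lambda\to\infty$, $\kappa\Lambda/m\to0$, $\varepsilon_0\ge1/m$ and $q\delta_0\le\delta/5$,*

$$\varepsilon^*=(1+o(1))\,q\,(e^{\varepsilon_0}-1)\sqrt{\frac{2v\Lambda}m}.$$

**Remark 3** The condition on $\delta_0$ is necessary up to the factor 5, since $\delta_{fix}(\varepsilon)\ge q\delta_0$ for every $\varepsilon$. The lower bounds in Theorem 3.1 use history-dependent randomizers. The lower bound in Corollary 3.4 uses one fixed randomizer: binary randomized response if $\varepsilon_0\le\log2$, and ternary otherwise.

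**Comparison to Earlier Bounds**

| Analysis | Leading term of $\varepsilon$ | Addition to $\delta$ |
|---|---|---|
| [3], $\delta_0=0$ | $p_0(\kappa-1)\sqrt{2\kappa L/m}$ | none |
| [3], $\delta_0>0$ | $p_0(\kappa^8-1)\sqrt{2\kappa^8L/m}$ | $\Omega(m\delta_0)$ |
| Shuffling [7] with subsampling [1] | $O\big(q(\kappa-1)\sqrt{L/(\kappa m)}\big)$ | $O(mq\delta_0)$ |
| This paper | $q(\kappa-1)\sqrt{2v\Lambda/m}$, sharp | $O(q\delta_0)$ |

*Table 1: Bounds in the regime of Corollary 3.4 with $p_0\ge m/n$. Here $L=\log(1/\delta)\ge\Lambda$.*

For example, take $n=10^6$, $m=10^4$, $p_0=0.01$, $\varepsilon_0=3$, $\delta_0=0$ and $\delta=10^{-8}$. Equation (1) gives $\varepsilon\approx0.052$. Corollary 3.3 with $u=q_{1/6}$ and $\Lambda=10$ gives $\varepsilon<0.0017$. The two rates in Theorem 3.1(b) differ by about $0.1\%$.

**Proof Sketch for Theorem 3.1** Call the client whose record changes the *target*. Given the other clients' choices, the target overwrites at most one entry of a fixed sequence of records. The recursion (2) tracks the signed density $\mu-\gamma\mu'$ through such an experiment, which gives (a).

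Under this conditioning the target enters an empty slot with probability $p_0/m$, so the slot probabilities are not bounded by $q/m$. However, once the target overwrites slot $i$, the previous content of that slot is invisible. We may therefore replace the overwriting probability by any nonnegative quantity with the same conditional mean given the *other* slots. We construct such quantities that are essentially equal for all slots. A tangent-line inequality then gives (b), and concentration gives (c). Appendix A contains the full proofs.

## 4 Variations: Unequal Probabilities, and Sliding Windows

### 4.1 Clients with Different Check-In Probabilities

Clients may choose their own check-in probabilities. Each is then protected according to her own chance of being selected.

**Theorem 4.1 (Amplification with unequal probabilities).** *Suppose client $j$ checks in with probability $p_j\in(0,p]$, where $p<1$. Let $q^{(j)}$ be the probability that she is selected, and let $\delta^{(j)}(\varepsilon)$ be the worst-case divergence when her record changes. Then*

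$$\Delta(q^{(j)},\varepsilon)\le\delta^{(j)}(\varepsilon)\le\Delta\Big(\min\Big\{p_j,\frac{q^{(j)}}{(1-p)^2}\Big\},\varepsilon\Big).$$

### 4.2 Random Check-Ins with a Sliding Window

In the protocol $\mathcal A_{sldw}$ of [3], client $j$ checks in uniformly in $\{j,\dots,j+m-1\}$, and the server processes slots $m,\dots,n$. The guarantee in [3, Theorem 4.3] is (1) with $p_0=1$. The correct rate tends to $1-1/e$. Define $\delta_{sldw}$ in the same way as $\delta_{fix}$.

**Theorem 4.2 (Amplification with sliding windows).** *Let $m\ge2$, $n\ge2m-1$ and $q_{sw}=1-(1-1/m)^m$. There is an absolute constant $C$ such that, for all $\delta_1\in(0,1)$,*

$$\Delta(q_{sw},\varepsilon)\le\delta_{sldw}(\varepsilon)\le\Delta\Big(\min\Big\{1,\ q_{sw}+C\sqrt{\tfrac{\log(2m/\delta_1)}m}\Big\},\varepsilon\Big)+\delta_1 .$$

## 5 Conclusion

Up to lower-order terms, the worst-case privacy of random check-ins depends on the population and the check-in probability only through the chance of being selected. This holds for the unmodified protocol and for every local DP specification.

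Two questions remain. For a fixed $n\ge2$ we bracket $\delta_{fix}$ but do not compute it exactly. Our optimality statements also concern the worst randomizer meeting a specification, and a particular randomizer may enjoy a better guarantee.

## A Omitted Results and Proofs

A *random replacement* consists of a fixed background record for each slot and weights $w_i\ge0$ with $\sum_iw_i\le1$. With probability $w_i$ the target's record overwrites slot $i$, and with probability $1-\sum_iw_i$ nothing is overwritten. The randomizers are then applied in order.

Let $\mu$ and $\mu'$ be the output laws when the target holds $d$ and $d'$. We always have $H_\gamma(\mu\|\mu')\le\sum_iw_i$.

**Lemma A.1 (Optimal amplification via random replacement).** *If at most $m$ weights are nonzero and all are at most $u/m$, then $H_\gamma(\mu\|\mu')\le\Delta(u,\varepsilon)$. This value is approached by instances with $m$ weights equal to $u/m$, a constant background record, and finite output spaces.*

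*Proof.* By induction, each $W_j$ is convex, positively homogeneous and Lipschitz.

Choose a set $I$ of $m$ slots that contains the support of $w$, appending slots with constant output if necessary. At slot $i$ and a given history, let $P,Q,R$ be the output laws on $d$, $d'$ and the background record.

For $i\in I$, put $t=mw_i/u$ and replace $P,Q$ by $tP+(1-t)R$ and $tQ+(1-t)R$. The triple stays admissible by joint convexity. If we also raise $w_i$ to $u/m$, then $\mu$ and $\mu'$ are unchanged. So assume that $w_i=u/m$ on $I$.

Let $\sigma_i$ be the marginal of $\mu-\gamma\mu'$ on the first $i$ outputs. Let $\rho_i$ be $u/m$ times the density of those outputs when nothing is overwritten. Then $(\sigma_0,\rho_0)=(1-\gamma,u/m)$, and

$$\sigma_i=\sigma_{i-1}R+\mathbf 1_{i\in I}\,\rho_{i-1}\big[(P-R)-\gamma(Q-R)\big],\qquad\rho_i=\rho_{i-1}R.$$

Let $j(i)$ count the slots of $I$ after slot $i$. The quantity $\int W_{j(i)}(\sigma_i,\rho_i)$ does not increase at a slot in $I$, by (2). It is unchanged at other slots, by homogeneity. It starts at $\Delta(u,\varepsilon)$ and ends at $H_\gamma(\mu\|\mu')$, which proves the bound.

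For the converse, note that the integrand in (2) is a continuous homogeneous function of $(P,Q,R)$. Partition the simplex into finitely many small convex cells, and merge outputs according to the cell containing $(P,Q,R)/(P+Q+R)$. This preserves admissibility and changes the integral arbitrarily little. At each of the finitely many histories we may therefore choose a finite triple that nearly attains (2). Use $P$ on $d$, $Q$ on $d'$, and $R$ on every other record. ∎

The next lemma allows arbitrary independent check-ins, where client $j$ chooses slot $i$ with probability $r_{ji}$. Give each client an independent uniform *ticket* in $(0,1)$, and let the smallest ticket win each slot. This reproduces the server's uniform selection.

Denote the target by $*$. The *reduced run* is the run without her. In it, let:

- $B_i$ be the winner of slot $i$ and $T_i$ the winning ticket, with $(B_i,T_i)=(\bot,1)$ for an empty slot;
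- $U$ be the set of non-target clients who win no slot, including those who abstain.

For every client $j$, including $*$, put $x_j=1-\sum_ir_{ji}T_i\ge0$. A client in $U$ must avoid checking into any slot $i$ with a ticket below $T_i$. Hence $(B,T)$ has density

$$\prod_{i:B_i\ne\bot}r_{B_i,i}\ \prod_{j\in U}x_j\tag{3}$$

with respect to counting measure on $B$ and Lebesgue measure on the winning tickets. In particular, $x_j>0$ almost surely for $j\in U$. Define

$$F_i=r_{*i}\int_0^1\chi_i(s)\prod_{j\in U}\Big(1-\frac{r_{ji}s}{x_j}\Big)_+ds,$$

where $\chi_i(s)=1$ if $B_i=\bot$, and $\chi_i(s)=\mathbf 1\{x_j>r_{ji}s\}$ if $B_i=j$. Write $B^{i\to*}$ for $B$ with entry $i$ replaced by $*$.

**Lemma A.2 (Balancing identity).** *The selections $A$ of the full protocol satisfy, for every function $\phi$,*

$$\mathbb E\,\phi(A)=\mathbb E\Big[x_*\phi(B)+\sum_iF_i\,\phi(B^{i\to*})\Big].$$

*Proof.* Given the reduced run, the target wins slot $i$ with probability $r_{*i}T_i$. So the identity holds with $r_{*i}T_i$ in place of $F_i$. Since $B^{i\to*}$ is determined by $\mathcal F=(B_l,T_l)_{l\ne i}$, it suffices to prove that $\mathbb E[F_i\mid\mathcal F]=r_{*i}\,\mathbb E[T_i\mid\mathcal F]$.

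Fix $\mathcal F$. Let $J$ be the set of non-target clients who win no slot other than possibly $i$. Put

$$z_j=1-\sum_{l\ne i}r_{jl}T_l\ \ge r_{ji},\qquad\Psi(t)=\prod_{j\in J}(z_j-r_{ji}t)_+ .$$

By (3), up to a common factor, slot $i$ is empty with mass $\Psi(1)$. It is won by $j\in J$ with ticket $t$ with density $r_{ji}\prod_{k\in J\setminus\{j\}}(z_k-r_{ki}t)$. These densities sum to $-\Psi'(t)$. The total mass is thus $\Psi(0)$, and

$$\Pr[T_i>s\mid\mathcal F]=\Psi(s)/\Psi(0)\qquad(0<s<1).$$

Now $x_j=z_j-r_{ji}T_i$. So $\Psi(0)$ times the conditional mean of the integrand defining $F_i$ equals

$$\Psi(1+s)+\int_0^1\sum_{j\in J}r_{ji}\mathbf 1\{z_j>r_{ji}(t+s)\}\prod_{k\in J\setminus\{j\}}\big(z_k-r_{ki}(t+s)\big)_+dt.$$

The function $\Psi$ is Lipschitz on $[0,2]$, and the sum equals $-\Psi'(t+s)$ almost everywhere. The expression is therefore $\Psi(s)$. Integrating over $s$ completes the proof. ∎

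Put $M=x_*+\sum_iF_i$, so that $\mathbb EM=1$. Lemma A.2 expresses the protocol as a mixture of random replacements that does not depend on the data. The mixing law is the reduced run reweighted by $M$, and the weights are $F_i/M$. Merging components with the same $B$ gives another such mixture, reweighted by $\mathbb E[M\mid B]$, with weights

$$w_i(B)=\frac{\mathbb E[F_i\mid B]}{\mathbb E[M\mid B]}.\tag{4}$$

By joint convexity, the divergence of the protocol is at most the average divergence of the components in either mixture.

**Lemma A.3.** *In the reduced run of $\mathcal A_{fix}$, let $S=\sum_if(T_i)$, where $f:[0,1]\to[0,1]$ is monotone. Then $\mathbb Ee^{\theta(S-\mathbb ES)}\le e^{m\theta^2/8}$ for all $\theta$.*

*Proof.* This is negative dependence for balls and bins [6]. We give a direct argument.

Replace one client by $m$ independent clients, the $i$-th of whom checks into slot $i$ with probability $p_0/m$ and otherwise abstains. The law of each $T_i$ is unchanged.

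Condition on everyone else. Let $c_i$ be the value of $e^{\theta f(T_i)}$ without this client, and let $c_i(1+\eta_i)$ be its mean with her. The $\eta_i$ exceed $-1$ and have a common sign. She affects at most one slot, so the replacement changes the conditional mean of $e^{\theta S}$ from $(1+\sum_i\eta_i)\prod_ic_i$ to $\prod_ic_i(1+\eta_i)$. The second expression is at least the first.

After all clients are replaced, the slots are independent, and Hoeffding's lemma applies. ∎

### A.1 Proof of Theorem 3.1

Write $r=p_0/m$.

**Lower bound and part (a).** A slot is occupied with probability $1-(1-r)^n$. By symmetry, the target wins each slot with probability $q/m$.

Take the nearly tight randomizers of Lemma A.1, and give all other clients the background record. These randomizers treat that record and $d_\bot$ alike. The protocol is then a random replacement with weights $q/m$, so $\delta_{fix}(\varepsilon)\ge\Delta(q,\varepsilon)$.

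Conditioning on the reduced run gives weights $rT_i\le p_0/m$, so $\delta_{fix}(\varepsilon)\le\Delta(p_0,\varepsilon)$. For $n=1$ we have $q=p_0$, which proves (a). Part (a) also settles the upper bounds in (b) and (c) when the relevant $q_\tau$ equals $p_0$. We assume from now on that it does not.

**A tangent line.** The function $h(t)=t/(1-e^{-t})$ is convex and increasing on $[0,\infty)$, with $h(0)=1$ and $t\le h(t)\le t+1$. Let $a+bt$ be its tangent at $t=nr$. Then

$$0\le a,b\le1,\qquad a+2b\le h(2)<7/3 .$$

For $N\ge1$, define $g(N,y)=N/(1-(1-1/y)^N)$ if $y>1$, and $g(N,y)=N$ if $0\le y\le1$. We claim that

$$g(N,y)\ge bN+a(y-1).\tag{5}$$

This is clear for $y\le1$. For $y>1$, the inequality $1-1/y\ge e^{-1/(y-1)}$ gives $g(N,y)\ge(y-1)h(N/(y-1))$, and the tangent bound gives (5).

We have $m/q=g(n,1/r)$ and $bn+a/r=n/(1-e^{-nr})$. Using $(1-r)^n\le e^{-nr}$ and (5), we get

$$m/q\ \le\ bn+a/r\ \le\ m/q+1.\tag{6}$$

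**Bounding the weights.** Let $K$ be the number of occupied slots in the reduced run. Put

$$N=n-K,\qquad y=\frac1r-\sum_iT_i,\qquad Z=bK+a\sum_iT_i-m.$$

Then $|U|=N-1$, and every $x_j$ equals $ry$. Define $\Phi=r\int_0^1(1-s/y)_+^{N-1}ds$, with $\Phi=r$ when $N=1$. Almost surely $0<\Phi\le r$ and $F_i\le\Phi$. There are two cases.

- If $N\ge2$, then $F_i=\Phi$ for every $i$, and integration gives $x_*=\Phi\,g(N,y)$.
- If $N=1$, then $F_i=\Phi$ on empty slots and $F_i=\Phi\,(1-(1-y)_+)$ on the $n-1$ occupied slots. Also $x_*=\Phi\,(g(1,y)-(1-y)_+)$.

In both cases, (5) and (6) give

$$M=\Phi\big[m+g(N,y)-\mathbf 1_{N=1}\,n(1-y)_+\big]\ \ge\ \Phi\Big[\frac mq-Z-1-\mathbf 1_{N=1}\,n(1-y)_+\Big].$$

Suppose $N=1$. By (3), the $n-1$ winning tickets are independent and uniform given $B$. Since $y\ge\sum_i(1-T_i)$, we have

$$\mathbb E[(1-y)_+\mid B]\le\int_0^1\frac{t^{n-1}}{(n-1)!}\,dt=\frac1{n!}.$$

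Here $\Phi$ is constant, so the last term in the bracket costs at most $1$ in conditional mean. Define $\hat Z(B)=\mathbb E[\Phi Z\mid B]/\mathbb E[\Phi\mid B]$. For every $B$, the weights (4) then satisfy

$$w_i(B)\le\frac1{m/q-2-\hat Z(B)}\tag{7}$$

whenever the denominator is positive.

**Part (b).** Given $B$, reweight the law of the winning tickets by $\Phi$. By (3), their density on $(0,1)^K$ becomes proportional to $\int_0^1(y-s)_+^{N-1}ds$, which is read as a constant if $N=1$. This density is nonincreasing in each ticket, so each ticket has mean at most $1/2$. Hence

$$\hat Z\le bK+a\Big(m-\frac K2\Big)-m=K\Big(b+\frac a2-1\Big)-(m-K)(1-a)\le\frac m6.$$

By (7), every weight is at most $q_{1/6}/m$. Lemma A.1 proves (b).

**Part (c).** We have $\mathbb EK\le nq$. Also $\mathbb E\sum_iT_i=q/r$, because the target wins slot $i$ with probability $r\,\mathbb ET_i$. By (6),

$$\mathbb EZ\le q(bn+a/r)-m\le1.$$

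Apply Lemma A.3 to $bK$ and to $a\sum_iT_i$. The Cauchy–Schwarz inequality then gives $\mathbb Ee^{\tau(Z-1)}\le e^{m\tau^2/2}$.

Call $B$ *bad* if $\hat Z(B)>\tau m+1$. For any other $B$, (7) bounds all weights by $q_\tau/m$, and Lemma A.1 applies. A bad component has divergence at most $\sum_iw_i(B)$. So the bad components contribute at most

$$m\,\mathbb E[\Phi\mathbf 1_{\rm bad}]\ \le\ m\,e^{-\tau(\tau m+1)}\,\mathbb E[\Phi e^{\tau Z}]\ \le\ p_0e^{-m\tau^2/2}.$$

The first inequality uses Jensen's inequality under the $\Phi$-reweighted conditional law. The second uses $\Phi\le r$. ∎

### A.2 Proof of Theorem 3.2

**Reduction to a linear program.** The integrand in (2) is $\psi(P,Q,R)$ for a convex, positively homogeneous function $\psi$ on $\mathbb R_+^3$.

Cut $\mathbb R^3_+$ along the six planes $z_k=\kappa z_l$ with $k\ne l$. Each extreme ray of a resulting cone is the intersection of two planes from among these six and the coordinate planes. It is therefore spanned by a permutation of one of

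$$(\kappa,1,1),\quad(\kappa,\kappa,1),\quad(\kappa^2,\kappa,1),\quad(\kappa,1,0),\quad(1,0,0).$$

There are 21 such vectors $z$.

Using a fixed triangulation of each cone, write $(P,Q,R)(o)=\sum_zc_z(o)z$ with nonnegative coefficients on the rays of its cone. Put $c_z=\int c_z(o)$. Each function $(z_k-\kappa z_l)_+$ is linear on each cone, so

$$\sum_zc_zz=(1,1,1),\qquad\sum_zc_z(z_k-\kappa z_l)_+\le\delta_0\quad(k\ne l).\tag{8}$$

Subadditivity gives $\int\psi(P,Q,R)\le\sum_zc_z\psi(z)$. Conversely, any $c\ge0$ satisfying (8) defines an admissible triple in which output $z$ has probabilities $c_zz$. So (2) is the maximum of $\sum_zc_z\psi(z)$ subject to (8).

**Part (a).** If $\delta_0=0$, only permutations of $(\kappa,1,1)$ and $(\kappa,\kappa,1)$ can occur. Let $c_k^+$ be the coefficient of the vector whose only $\kappa$ is in position $k$. Let $c_k^-$ be that of the vector whose only $1$ is in position $k$.

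The equalities in (8) force $c_k^+-c_k^-$ to be the same for all $k$. Every feasible $c$ is therefore a mixture of five solutions:

- three with $c_k^+=c_k^-=1/(\kappa+1)$ for a single $k$;
- one with all $c_k^+=1/(\kappa+2)$;
- one with all $c_k^-=1/(2\kappa+1)$.

Draw $z$ with probability $c_zz_3$, and set

$$\xi=\frac{(z_1-z_3)-\gamma(z_2-z_3)}{(\kappa-1)z_3}.$$

Then $\mathbb E\xi=0$, and by homogeneity the objective equals $\mathbb E\,W_j(\sigma+\rho(\kappa-1)\xi,\rho)$.

The solutions with $k=1$ and $k=2$ give laws I and II. The solution supported on the $c_k^+$ gives law III. For the other two solutions,

$$\xi\in\{1-\gamma,\ -1/\kappa,\ (\gamma-1)/\kappa,\ \gamma/\kappa\}\subseteq[-\gamma,\gamma/\kappa].$$

Law II is the mean-zero law on the endpoints of this interval, so it is at least as good by convexity. Thus (2) is the backward recursion for the maximum in (a).

**Part (b).** Pure triples are admissible, so $\Delta_{\delta_0}\ge\Delta_0$. For the other lower bound, let every randomizer emit a special symbol with probability $\delta_0$ on $d$, and a fixed ordinary symbol in all other cases. Lemma A.1 then gives $\Delta_{\delta_0}\ge u\delta_0$.

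For the upper bound we use a standard clipping argument, arranged so that $R$ does not change. Let $f$ be a density, and let $\ell_-\le R\le\ell_+$ be functions. Clip $f$ to $[\ell_-,\ell_+]$ to obtain $\tilde f$. Of the positive and negative parts of $\tilde f-R$, scale down the one with larger mass until the masses agree. The result is a density $f'\in[\ell_-,\ell_+]$ that lies pointwise between $f$ and $R$, with

$$\mathrm{TV}(f,f')=\max\Big\{\int(f-\ell_+)_+,\ \int(\ell_--f)_+\Big\}.$$

Apply this to $Q$ with the band $[R/\kappa,\kappa R]$. It gives $Q'$ with $\mathrm{TV}(Q,Q')\le\delta_0$.

Next apply it to $P$ with the band $[\max(Q',R)/\kappa,\ \kappa\min(Q',R)]$, which contains $R$. Since $Q'$ lies between $Q$ and $R$,

$$(P-\ell_+)_+\le(P-\kappa Q)_++(P-\kappa R)_+,\qquad(\ell_--P)_+\le\frac{(Q-\kappa P)_++(R-\kappa P)_+}{\kappa}.$$

So $\mathrm{TV}(P,P')\le2\delta_0$, and the triple $(P',Q',R)$ is $\varepsilon_0$-DP.

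Make this change at every history of a nearly tight instance from Lemma A.1. Only the overwritten slot uses a changed law, and a slot is overwritten with probability $u$. Hence $\mu$ moves by at most $2u\delta_0$ in total variation, and $\mu'$ by at most $u\delta_0$. The divergence changes by at most $(2+\gamma)u\delta_0$, and afterwards it is at most $\Delta_0(u,\varepsilon)$. ∎

### A.3 Proof of Corollaries 3.3 and 3.4

*Proof of Corollary 3.3.* If $\gamma\ge\kappa$, then $\Delta_0=0$, because every random replacement with pure randomizers is $\varepsilon_0$-DP.

Otherwise, laws I–III have mean zero and are bounded above by $1$. Their variances are

$$\frac1\kappa,\qquad\frac{\gamma^2}\kappa,\qquad\frac{1+\gamma^2+(\gamma-1)^2/\kappa}{\kappa+2},$$

and each is at most $\gamma^2v$. Let $S=\sum_i\xi_i$ and $V=m\gamma^2v$. Applying $e^{\theta\xi}\le1+\theta\xi+\xi^2(e^\theta-1-\theta)$ conditionally at each step gives

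$$\log\mathbb Ee^{\theta S}\le\frac{V\theta^2}{2(1-\theta/3)}\qquad(0<\theta<3).$$

This implies Bernstein's bound $\Pr[S>\sqrt{2Vt}+t/3]\le e^{-t}$ for all $t>0$ [4, Section 2.4].

So $X=u(\kappa-1)S/m$ exceeds $f(t)=\gamma\alpha\sqrt{t/\Lambda}+\beta t/\Lambda$ with probability at most $e^{-t}$. We have $f(\Lambda)=\gamma-1$, and $f'(t)\le(\gamma-1)/\Lambda$ for $t\ge\Lambda$. Therefore

$$\mathbb E\big(X-(\gamma-1)\big)_+\le\int_\Lambda^\infty e^{-t}f'(t)\,dt\le(\gamma-1)e^{-\Lambda}/\Lambda .$$

For the second claim, take $u=q_{1/6}$ and $\Lambda=\log(1/\delta)\ge1$. Put $\zeta=u(\kappa-1)\sqrt{\Lambda/(\kappa m)}$, which is at most $1/5$. Then $\alpha\le2\zeta$ and $\beta\le\zeta/15$, so

$$\varepsilon\le\beta+1.3\alpha\le3\zeta<\log2 .$$

Theorems 3.1(b) and 3.2(b) complete the proof. ∎

*Proof of Corollary 3.4.* The hypotheses imply $m\to\infty$ and $\omega\sqrt\Lambda\to0$.

For the upper bound, take $\tau=\sqrt{2\log(4/\delta)/m}$. Since $\omega\ge q\varepsilon_0/\sqrt m\ge qm^{-3/2}$,

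$$\log(1/\delta)\le\Lambda+\log(1/q)+\tfrac32\log m .$$

It follows that $q\tau\to0$, and hence $q_\tau/q\to1$.

Apply Corollary 3.3 with $u=q_\tau$. Here $\alpha=(1+o(1))\omega\sqrt{2\Lambda}$ and $\beta/\alpha\le\sqrt{\kappa\Lambda/m}\to0$. Thus $\varepsilon=(1+o(1))\omega\sqrt{2\Lambda}$ and $\Delta_0(q_\tau,\varepsilon)=O(\delta/\sqrt\Lambda)$. By Theorems 3.1(c) and 3.2(b), eventually

$$\delta_{fix}(\varepsilon)\le\Big(\frac14+\frac35+o(1)\Big)\delta<\delta .$$

For the lower bound we use Kolmogorov's converse exponential inequality [13, Lemma 8.1]. For every $\eta>0$ there are $c_1,c_2>0$ with the following property. If $S$ is a sum of independent centered variables bounded by $2$ in absolute value, with total variance $V$, then

$$\Pr[S>t]\ge e^{-(1+\eta)t^2/(2V)}\qquad\text{whenever }c_1\sqrt V\le t\le c_2V .$$

Fix $\eta\in(0,1/2)$ and set $\gamma=1+(1-2\eta)\omega\sqrt{2\Lambda}$, which tends to $1$. Draw the $\xi_i$ independently, from law I if $\kappa\le2$ and from law III otherwise. Then $mv\le V\le\gamma^2mv$.

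The value $t=(1-\eta)\sqrt{2mv\Lambda}$ is eventually in the permitted range, so $\Pr[S>t]\ge e^{-\Lambda}$. By Theorems 3.1(b) and 3.2, eventually

$$\delta_{fix}(\log\gamma)\ge\eta\,\omega\sqrt{2\Lambda}\,e^{-\Lambda}=\eta\sqrt{2\Lambda}\,\delta>\delta .$$

Hence $\varepsilon^*\ge\log\gamma$. Letting $\eta\to0$ completes the proof. ∎

### A.4 Proof of Theorems 4.1 and 4.2

Both lower bounds follow as in Section A.1. For sliding windows, take client $m$ as the target. Every processed slot has exactly $m$ eligible clients, so she wins each of her $m$ slots with probability $q_{sw}/m$.

Conditioning on the reduced run gives the upper bounds at rates $p_j$ and $1$, respectively. It remains to prove the upper bounds at the other rates, when those are smaller.

*Proof of Theorem 4.1.* Put $r_j=p_j/m$, and let $*$ be the client whose record changes. Then

$$\frac{q^{(*)}}m=r_*\int_0^1\prod_{j\ne*}(1-r_js)\,ds.$$

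Since $x_j\le1$, we have $F_i\le r_*\int_0^1\prod_{j\in U}(1-r_js)\,ds$. This product omits at most $m$ of the factors above, and the omitted factors multiply to at least $(1-p/m)^m\ge1-p$. So $F_i\le q^{(*)}/(m(1-p))$.

Also $M\ge x_*\ge1-p$. Every weight $F_i/M$ is thus at most $q^{(*)}/(m(1-p)^2)$, and Lemma A.1 applies. ∎

*Proof of Theorem 4.2.* All implied constants are absolute. Let $\tau=\sqrt{\log(2m/\delta_1)/m}$. By enlarging $C$, we may assume that $\tau$ is below a small absolute constant, so that $m$ is large.

Let $m_j$ be the number of processed slots in the window of client $j$. Put $\pi_j=1-q_{sw}m_j/m$, which is at least $1/4$.

In the reduced run each slot has $m$ or $m-1$ eligible clients. For $k\in\{m-2,m-1,m\}$ we have $\int_0^1(1-t/m)^kdt=q_{sw}+O(1/m)$. Hence $\mathbb ET_i=q_{sw}+O(1/m)$, and an eligible non-target client wins slot $i$ with probability $(q_{sw}+O(1/m))/m$. It follows that

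$$\mathbb Ex_j=\pi_j+O(1/m)\ \text{ for all }j,\qquad\Pr[j\in U]=\pi_j+O(1/m)\ \text{ for }j\ne*.$$

For each processed slot $i$ in the target's window, define $Y_i=\sum_{j\in U}r_{ji}/\pi_j$. Then $\mathbb EY_i=1+O(1/m)$.

Each $x_j$ and each $Y_i$ depends on the choices of at most $3m$ clients. Changing one client's slot and ticket alters at most two of the $T_i$, and the membership in $U$ of at most three clients. It therefore changes $x_j$ and $Y_i$ by $O(1/m)$. By the bounded differences inequality and a union bound, with probability at least $1-\delta_1$,

$$x_j=\pi_j+O(\tau)\ \text{ for all $j$ within distance $m$ of the target},\qquad Y_i=1+O(\tau)\ \text{ for all these slots }i.$$

On this event the relevant $x_j$ are at least $1/8$, so $\chi_i\equiv1$. The product defining $F_i$ equals $e^{-s}(1+O(\tau))$. Since $q_{sw}=1-1/e+O(1/m)$, we obtain

$$F_i=\frac{q_{sw}+O(\tau)}m,\qquad M=\pi_*+\frac{m_*q_{sw}}m+O(\tau)=1+O(\tau).$$

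These components have at most $m$ nonzero weights, each at most $(q_{sw}+C\tau)/m$, so Lemma A.1 applies to them. Since $\sum_iF_i\le1$ always, the remaining components contribute at most $\delta_1$. ∎
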